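\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sch}{\mathfrak{S}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\La}{\Lambda}
\newcommand{\vp}{\varepsilon}
\newcommand{\Fl}{\mathrm{Fl}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\perm}{perm}

\begin{document}

\title[Generalized submodularity: mixed volumes]{Generalized submodularity: mixed volumes and order statistics of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

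\begin{abstract}
For convex bodies $K_1,\dots,K_n$ in $\R^d$ containing the origin, the order statistic $K_{n:j}$ is the set of points that lie in the convex hull of the union of every $j$ of the bodies. We prove the mixed volume inequality
$V(K_1,\dots,K_d)\ge V(K_{d:1},\dots,K_{d:d})$.
More generally, every combination of mixed volumes given by a homogeneous Schubert-positive polynomial is generalized $n$-submodular in the sense of Pinelis. The underlying lattice is not distributive, and sorting two bodies at a time may give only the bound $0$ where ours is positive. We also prove a companion upper bound, and we find the equality cases of the main inequality for symmetric polynomials and bodies of class $C^2_+$. Applications concern volumes of Minkowski combinations, permanents of nonnegative matrices, numbers of solutions of general systems of equations, and mixed multiplicities at a smooth point of a complex variety.
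\end{abstract}

\maketitle
\tableofcontents

\section{Summary and discussion}\label{results}

Mixed volumes include the volume, surface area and mean width of a convex body, the number of solutions of a general sparse polynomial system, and the permanent of a nonnegative matrix; see e.g.\ \cite{schneider,fulton-toric}. In this paper we study what happens to a mixed volume when its arguments are sorted.

Let $[n]:=\{1,\dots,n\}$. Following Pinelis \cite{pinelis}, define the \emph{order statistics} of elements $f_1,\dots,f_n$ of a lattice $L$ by
\begin{equation}\label{eq:os}
f_{n:j}:=\bigwedge_{J\subseteq[n],\ |J|=j}\ \ \bigvee_{i\in J}f_i,\qquad j\in[n].
\end{equation}
A function $\La\colon L^n\to\R$ is \emph{generalized $n$-submodular} if always $\La(f_1,\dots,f_n)\ge\La(f_{n:1},\dots,f_{n:n})$. It is \emph{generalized $(n{:}2)$-submodular} if it does not increase when two adjacent arguments $f,g$ are replaced by $f\wedge g,f\vee g$.

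By \cite[Theorem~1.1]{pinelis}, the second property implies the first when $L$ is distributive. One consequence is that the permanent of a nonnegative $d\times d$ matrix is a generalized $d$-submodular function of its rows \cite[Corollary~2.6]{pinelis}. Without distributivity the implication can fail \cite[Remark~1.2]{pinelis}.

Since that permanent is $d!$ times the mixed volume of $d$ boxes, it is natural to ask: \emph{is the mixed volume generalized $d$-submodular on the non-distributive lattice of convex bodies?} We show that it is.

Throughout, $d\ge2$, a \emph{convex body} is a nonempty compact convex subset of $\R^d$, and the mixed volume is normalized by $V(K,\dots,K)=\vol K$. Let $\K$ be the lattice of convex bodies containing the origin, with
\[
K\wedge L=K\cap L,\qquad K\vee L=\conv(K\cup L).
\]
Write $h_K(u):=\max_{x\in K}\langle x,u\rangle$ for the support function of $K$. Given $K_1,\dots,K_n$, put $h_i:=h_{K_i}$, and let $h_{n:j}(u)$ be the $j$th smallest of the numbers $h_1(u),\dots,h_n(u)$. For bodies in $\K$, formula \eqref{eq:os} becomes
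\begin{equation}\label{eq:wulff}
K_{n:j}=\{x\in\R^d\colon\langle x,u\rangle\le h_{n:j}(u)\text{ for all }u\in\R^d\}.
\end{equation}
So $K_{n:j}$ is a half-space depth region: it contains $x$ if and only if every closed half-space containing $x$ meets at least $n+1-j$ of the bodies.

Let $\Phi=\sum_\alpha c_\alpha x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ be a real homogeneous polynomial of degree $k\in[d]$, and let $C=(C_1,\dots,C_{d-k})$ be a tuple of convex bodies. Define
\[
\La_{\Phi,C}(K_1,\dots,K_n):=\sum_\alpha c_\alpha V(K_1[\alpha_1],\dots,K_n[\alpha_n],C_1,\dots,C_{d-k}),
\]
where $K[a]$ means that $K$ is repeated $a$ times. We call $\Phi$ \emph{Schubert-positive} if it is a nonnegative linear combination of Schubert polynomials $\Sch_w(x_1,\dots,x_n)$; see \cite[Chapter~10]{fulton-yt}. Such polynomials have nonnegative coefficients, and they are closed under multiplication. They include all Schur polynomials $s_\lambda(x_1,\dots,x_m)$ with $m\le n$, in particular the elementary and the complete homogeneous symmetric polynomials. A symmetric polynomial is Schubert-positive exactly when it is Schur-positive.

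Here is our main result.

\begin{theorem}\label{th:main}
Let $\Phi$ be Schubert-positive and homogeneous of degree $k\in[d]$, and let $C$ be any $(d-k)$-tuple of convex bodies. Then
\begin{equation}\label{eq:main}
\La_{\Phi,C}(K_1,\dots,K_n)\ge\La_{\Phi,C}(K_{n:1},\dots,K_{n:n})
\end{equation}
for all $K_1,\dots,K_n$ in $\K$. In particular, for $n=d$ and $\Phi=x_1\cdots x_d$,
\begin{equation}\label{eq:V}
V(K_1,\dots,K_d)\ge V(K_{d:1},\dots,K_{d:d}).
\end{equation}
\end{theorem}

By translation, it is enough that the $K_i$ have some common point. In view of \eqref{eq:wulff}, Theorem~\ref{th:main} concerns support functions that lie below the $h_{n:j}$. Those that lie above give a bound in the other direction.

\begin{theorem}\label{th:upper}
Let $\Phi$ and $C$ be as in Theorem~\ref{th:main}. If $K_1,\dots,K_n,M_1,\dots,M_n$ are convex bodies such that $h_{n:j}\le h_{M_j}$ for all $j\in[n]$, then
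\[
\La_{\Phi,C}(K_1,\dots,K_n)\le\La_{\Phi,C}(M_n,\dots,M_1).
\]
\end{theorem}

The bodies $K_1,\dots,K_n$ also have order statistics in the distributive lattice of all subsets of $\R^d$, namely
\[
U_j:=\{x\in\R^d\colon x\in K_i\text{ for at least }n+1-j\text{ indices }i\}\subseteq K_{n:j}.
\]
These sets govern equality in \eqref{eq:main}. Recall that a convex body is of class $C^2_+$ if its boundary is a $C^2$ hypersurface of positive Gauss curvature.

\begin{theorem}\label{th:equal}
In the setting of Theorem~\ref{th:main}, suppose that $\Phi$ is symmetric and nonzero, and that all the bodies $K_i$ and $C_l$ are of class $C^2_+$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] equality holds in \eqref{eq:main};
\item[(ii)] $h_{n:j}$ is the support function of $K_{n:j}$ for every $j\in[n]$;
\item[(iii)] the set $U_j$ is convex for every $j\in[n]$.
\end{enumerate}
\end{theorem}

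Theorems~\ref{th:main} and \ref{th:upper} will be deduced from a statement about divisors. The divisors on a smooth variety form a distributive lattice under the coefficientwise order, so that $D_{n:j}$ is defined by \eqref{eq:os}. Call a divisor $D$ \emph{free} if the sheaf $\OO(D)$ is generated by its global sections. The order statistics of free divisors need not be free. Call $D_1,\dots,D_n$ \emph{locally comparable} if every point has a Zariski neighborhood on which their restrictions form a chain.

\begin{theorem}\label{th:div}
Let $X$ be a smooth irreducible complex projective variety of dimension $d$, and let $\Phi$ be as in Theorem~\ref{th:main}. Let $D_1,\dots,D_n$ be free and locally comparable divisors on $X$, and let $H=H_1\cdots H_{d-k}$ be a product of free divisors. Then the following inequalities between intersection numbers hold.
\begin{enumerate}
\item[(a)] If $D_j^-$ is free and $D_j^-\le D_{n:j}$ for all $j\in[n]$, then
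\[
\Phi(D_1^-,\dots,D_n^-)\cdot H\le\Phi(D_1,\dots,D_n)\cdot H.
\]
\item[(b)] If $D_j^+$ is free and $D_{n:j}\le D_j^+$ for all $j\in[n]$, then
\[
\Phi(D_1,\dots,D_n)\cdot H\le\Phi(D_n^+,\dots,D_1^+)\cdot H.
\]
\end{enumerate}
\end{theorem}

All four theorems are proved in Section~\ref{proofs}.

\begin{remark}\label{rem:pairs}
Inequality \eqref{eq:V} is not obtained by sorting two bodies at a time. Take pairwise complementary two-dimensional subspaces $\Pi_1,\dots,\Pi_5$ of $\R^4$, and let $K_i\subset\R^5$ be the product of the unit disc of $\Pi_i$ with $[-1,1]$. Then $K_{5:1}$ is a nondegenerate segment of the line $\ell:=\{0\}\times\R$, and $K_{5:2},\dots,K_{5:5}$ have interior points. Hence the right-hand side of \eqref{eq:V} is positive.

Now repeatedly replace two of the bodies, adjacent or not, by their meet and join. On origin-symmetric bodies the linear span is a lattice homomorphism. So each step either replaces two of the spans $\Pi_i\times\R$ by $\ell$ and $\R^5$, or leaves the multiset of spans unchanged. Two steps of the first kind are needed to reach a chain. After them two bodies lie in $\ell$, and the mixed volume is $0$.

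The example also shows that \cite[Theorem~1.1]{pinelis} does not extend to $\K$. The function $\sum_i\dim K_i$ is generalized $(5{:}2)$-submodular, but passing to the order statistics raises it here from $15$ to $21$. \qed
\end{remark}

\begin{remark}\label{rem:sharp}
It would not suffice in Theorem~\ref{th:main} to assume that $\Phi$ has nonnegative coefficients. Let $n=k=d$ and $K_i=[0,\e_i]$, where the $\e_i$ are the standard basis vectors. Then $K_{d:j}=\{0\}$ for $j<d$, and $K_{d:d}$ is a simplex of volume $1/d!$. For these bodies \eqref{eq:main} says that the coefficient of $x_1\cdots x_d$ in $\Phi$ is at least that of $x_d^d$. In particular, for $d=2$ the function
\[
(K,L)\mapsto\vol K+\vol L+c\,V(K,L)
\]
is generalized $2$-submodular on $\K$ if and only if $c\ge1$, that is, if and only if $x_1^2+x_2^2+cx_1x_2$ is Schur-positive.

The same segments give equality in \eqref{eq:main} for the complete homogeneous symmetric polynomial, although their union is not convex. So the $C^2_+$ assumption cannot simply be dropped from Theorem~\ref{th:equal}. \qed
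\end{remark}

The closest earlier results that we know of are identities. Groemer \cite{groemer} showed that $V(K,L,C)=V(K\cap L,K\cup L,C)$ when $K\cup L$ is convex. The implication (iii)$\Rightarrow$(i) of Theorem~\ref{th:equal} belongs to this circle of ideas, and the equivalence (ii)$\Leftrightarrow$(iii) reflects the known correspondence between sums of indicators and multi-valued support functions; see \cite[Remark~2.4]{kks}. The new part of that theorem is that (i) implies the other two conditions.

By results of Brion \cite{brion} and Esterov \cite[Theorem~1.2]{esterov}, the mixed volume of polytopes depends only on the product of their support functions. Hence, if $V$ is extended multilinearly to differences of support functions, then for polytopes
\begin{equation}\label{eq:identity}
V(K_1,\dots,K_n,C)=V(h_{n:1},\dots,h_{n:n},C).
\end{equation}
For $n=2$ only $h_{2:1}$ can fail to be convex, and \eqref{eq:identity} quickly gives the two-body inequality \eqref{eq:two} below. For $n\ge3$ several arguments in \eqref{eq:identity} may be non-convex, and the extended mixed volume is then no longer monotone. Nor is the mixed volume monotone in the product of the support functions, as an example in \cite[Section~1]{esterov} shows.

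Kaveh, Khovanskii and Spink \cite{kks} identify ordered multi-valued support functions with Chern roots of toric vector bundles, and derive root counts and Alexandrov--Fenchel inequalities for them; see also Esterov \cite{esterov-eci}. In the toric case, the sheaves in our Lemma~\ref{lem:proj} are bundles of that kind. The use of Schubert varieties to prove nonnegativity of Schur and Schubert polynomials in Chern roots is classical; see \cite{fulton-laz,fulton-flags}. What we add to these tools is a sequence of degenerations that replaces the order statistics, one at a time, by convex minorants or majorants.

One question is left open. Suppose that every closed half-space meets at least as many of $K_1,\dots,K_d$ as of $L_1,\dots,L_d$. Theorems~\ref{th:main} and \ref{th:upper} show that $V(K_1,\dots,K_d)\ge V(L_1,\dots,L_d)$ if either tuple is a chain. We do not know whether this holds when neither is.

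\section{Illustrations and applications}\label{applications}

\subsection{Symmetric sums of mixed volumes}

The elementary symmetric polynomials give a counterpart, for convex bodies, of the result on multiadditive functions in \cite[Proposition~2.4]{pinelis}.

\begin{corollary}\label{cor:ek}
Let $1\le k\le\min(n,d)$, let $C$ be a $(d-k)$-tuple of convex bodies, and let $K_1,\dots,K_n\in\K$. Then
\[
\sum_{i_1<\dots<i_k}V(K_{i_1},\dots,K_{i_k},C)\ge\sum_{i_1<\dots<i_k}V(K_{n:i_1},\dots,K_{n:i_k},C).
\]
In particular, for $K,L\in\K$ and any $(d-2)$-tuple $C$,
\begin{equation}\label{eq:two}
V(K,L,C)\ge V\big(K\cap L,\conv(K\cup L),C\big).
\end{equation}
\end{corollary}

\subsection{Volumes of Minkowski combinations}

Let $\Delta_n$ be the simplex of probability vectors in $\R^n$, and let $\mu$ be the uniform distribution on it.

\begin{corollary}\label{cor:cayley}
For all $K_1,\dots,K_n$ in $\K$,
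\[
\int_{\Delta_n}\vol\Big(\sum_{i=1}^n t_iK_i\Big)\,\mu(dt)\ge\int_{\Delta_n}\vol\Big(\sum_{j=1}^n t_jK_{n:j}\Big)\,\mu(dt).
\]
If the $K_i$ are of class $C^2_+$, then equality holds if and only if all the $U_j$ are convex.
\end{corollary}

Indeed, for $|\alpha|=d$ the mixed volume $V(K_1[\alpha_1],\dots,K_n[\alpha_n])$ enters $\vol(\sum_it_iK_i)$ with the coefficient $d!\,t^\alpha/\alpha!$, and $\int t^\alpha\mu(dt)=(n-1)!\,\alpha!/(n+d-1)!$. So all these mixed volumes receive the same weight, and the relevant $\Phi$ is a positive multiple of the complete homogeneous symmetric polynomial of degree $d$.

If $\mu$ is replaced by the uniform distribution on the vertices of $\Delta_n$, the inequality is reversed, because $\sum_i\vol K_i=\sum_j\vol U_j\le\sum_j\vol K_{n:j}$.

\subsection{Relative radii and permanents}

Take the comparison bodies in Theorems~\ref{th:main} and \ref{th:upper} to be dilates of a single body. This gives the following bounds.

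\begin{corollary}\label{cor:radii}
Let $K_1,\dots,K_d\in\K$, and let $Q$ be a convex body with the origin in its interior. Let $r_j$ and $R_j$ be the minimum and the maximum of $h_{d:j}/h_Q$ on the unit sphere. Then
\[
r_1\cdots r_d\le\frac{V(K_1,\dots,K_d)}{\vol Q}\le R_1\cdots R_d.
\]
\end{corollary}

Ordinary monotonicity gives such bounds with $h_j$ in place of $h_{d:j}$, and those are never better. For $K_i=[-\e_i,\e_i]$ and $Q=[-1,1]^d$ we have $R_j=1/(d+1-j)$. The upper bound in Corollary~\ref{cor:radii} is then attained, whereas the one from ordinary monotonicity is too large by the factor $d!$.

For a nonnegative $d\times d$ matrix $A=(a_{is})$, the boxes $K_i:=\prod_s[0,a_{is}]$ satisfy $\perm A=d!\,V(K_1,\dots,K_d)$. A mixed volume with $d-1$ coordinate boxes depends on the remaining body only through its coordinate widths. So for boxes \eqref{eq:two} is exactly the two-row inequality for permanents that underlies \cite[Corollary~2.6]{pinelis}.

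That corollary bounds the permanent from below. Since $h_i(u)=(Au^+)_i$, where $u^+$ is the coordinatewise positive part of $u$, Theorem~\ref{th:upper} bounds it from above.

\begin{corollary}\label{cor:perm}
Let $A$ and $B$ be nonnegative $d\times d$ matrices. Suppose that, for all $j\in[d]$ and $u\in\Delta_d$, the $j$th smallest coordinate of $Au$ is at most $(Bu)_j$. Then $\perm A\le\perm B$. In particular,
\[
\perm A\le d!\,v_1\cdots v_d,\qquad\text{where}\quad v_j:=\max_{|J|=j}\ \max_{u\in\Delta_d}\ \min_{i\in J}\,(Au)_i.
\]
\end{corollary}

For the last bound, take all entries of the $j$th row of $B$ equal to $v_{d+1-j}$. The number $v_j$ is the largest value of a matrix game on $j$ rows of $A$ in which the column player maximizes. The bound is attained both by the identity matrix and by the all-ones matrix.

\subsection{Systems of equations and mixed multiplicities}

Let $X_0$ be an irreducible complex variety of dimension $d$. The finite-dimensional spaces of rational functions on $X_0$ that contain the constants form a lattice under intersection and sum. This lattice contains the five-element diamond on which the counterexample of \cite[Remark~1.2]{pinelis} is built.

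For such spaces $E_1,\dots,E_d$, let $[E_1,\dots,E_d]$ be the number of solutions of $f_1=\dots=f_d=0$ for general $f_i\in E_i$. The solutions are counted in a smooth dense open set on which all functions of these spaces are regular. This number is the intersection index of Kaveh and Khovanskii \cite{kk}.

\begin{corollary}\label{cor:index}
For such spaces, $[E_1,\dots,E_d]\ge[E_{d:1},\dots,E_{d:d}]$.
\end{corollary}

There is a local version for the mixed multiplicities $e(I_1,\dots,I_d)$ of ideals; see \cite[Section~1.6.B]{lazarsfeld} for the definition.

\begin{corollary}\label{cor:mult}
Let $I_1,\dots,I_d$ be $\mathfrak m$-primary ideals in the local ring of a smooth point of $X_0$, where $\mathfrak m$ is the maximal ideal. Put $I_{d:j}:=\bigcap_{|J|=j}\sum_{i\in J}I_i$. Then
\[
e(I_1,\dots,I_d)\le e(I_{d:1},\dots,I_{d:d}).
\]
\end{corollary}

\section{Proofs}\label{proofs}

The idea can be seen for two equations in two unknowns. Let $f_1\in E_1$, $f_2\in E_2$ and $g\in E_1\cap E_2$. For $t\ne0$, the system $g+tf_1=g+tf_2=0$ is equivalent to $g+tf_1=f_2-f_1=0$. At $t=0$ the latter becomes a system with one equation from $E_1\cap E_2$ and one from $E_1+E_2$, and isolated solutions can only be lost in the limit. To repeat this step we use vector bundles, since the differences of three or more equations cannot be chosen independently of one another.

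Until the end of the proof of Theorem~\ref{th:div}, let $X$, $\Phi$ and $H$ be as in that theorem, and let $\F$ be the field of rational functions on $X$. We regard each $\OO(D)$ as a subsheaf of the constant sheaf $\F$, so that $D\le D'$ if and only if $\OO(D)\subseteq\OO(D')$. If $P\subset\F^m$ is a locally free $\OO_X$-submodule of rank $m$, then $\det P$ is an invertible subsheaf of $\bigwedge^m\F^m=\F$. Hence $\det P=\OO(D)$ for a unique divisor $D$.

For an $\OO_X$-submodule $G\subset\F^n$, let $G_m\subset\F^m$ be its projection to the first $m$ coordinates. Call $G$ \emph{admissible} if it is generated by the columns of some finite matrix over $\F$, and $G_m$ is locally free of rank $m$ for each $m\in[n]$. The \emph{type} of $G$ is then the tuple of divisors $Y=(Y_1,\dots,Y_n)$ defined by
\[
\det G_m=\OO(Y_1+\dots+Y_m),\qquad m\in[n].
\]
We write $\nu(G):=\Phi(Y_1,\dots,Y_n)\cdot H$.

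\begin{lemma}\label{lem:spec}
Let $T_0$ and $T_1$ be $n\times N$ matrices over $\F$, and let $G(t)$ be the module generated by the columns of $T_0+tT_1$. Suppose that $G(0)$ is admissible, and that for all but finitely many $t\in\CC$ the modules $G(t)$ are admissible and have a common type $Y$. Then $\nu(G(0))\le\Phi(Y)\cdot H$.
\end{lemma}

\begin{proof}
By linearity we may assume that $\Phi=\Sch_w$, where the permutation $w$ has no descent after position $n$. Adding zero columns, we may assume that $N>n$ and $w\in S_N$.

Let $\Fl$ be the variety of flags of quotients $\CC^N\to Q_n\to\dots\to Q_1$ with $\dim Q_m=m$. Denote the tautological bundles by the same letters, and put $\xi_m:=c_1(Q_m)-c_1(Q_{m-1})$, with $Q_0=0$. Then $\sigma:=\Sch_w(\xi_1,\dots,\xi_n)$ is the class of a Schubert variety of codimension $k$ in $\Fl$; see \cite[Sections~10.4 and 10.6]{fulton-yt}. By Kleiman's theorem \cite{kleiman}, a general translate of that variety meets a given $k$-dimensional subvariety in a finite set. So $\sigma$ has nonnegative degree on every effective $k$-cycle.

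Consider the class $\theta:=H\cdot\sigma$ on $X\times\Fl$. Since the $H_l$ are free, the product of $H$ with an effective $d$-cycle on $X\times\Fl$ is represented by an effective $k$-cycle, whose push-forward to $\Fl$ is again effective. Therefore
\begin{equation}\label{eq:theta}
\theta\cdot Z\ge0\quad\text{for every effective $d$-cycle $Z$ on $X\times\Fl$.}
\end{equation}

Whenever $G(t)$ is admissible, the surjections $\OO_X^N\to G(t)_n\to\dots\to G(t)_1$ define a morphism $\varphi_t\colon X\to\Fl$ with $\varphi_t^*Q_m\cong G(t)_m$. Its graph $\gamma_t$ satisfies $\theta\cdot\gamma_t=\nu(G(t))$.

Let $\Omega\subseteq X\times\CC$ be the open set of pairs $(x,t)$ such that all entries of $T_0$ and $T_1$ are regular at $x$ and $T_0(x)+tT_1(x)$ has rank $n$. This matrix defines a morphism $\Omega\to\Fl$. If $G(t)$ is admissible, then the fiber $\Omega_t$ is dense in $X$, and on it the morphism agrees with $\varphi_t$. Let $\Gamma^\circ\cong\Omega$ be the graph of the morphism, and let $\Gamma$ be its closure in $X\times\Fl\times\CC$.

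The variety $\Gamma$ is irreducible of dimension $d+1$ and dominates $\CC$. So its fibers define effective $d$-cycles $[\Gamma_t]$ on $X\times\Fl$, and these are rationally equivalent to one another \cite[Section~1.6]{fulton-it}. The closed set $\Gamma\setminus\Gamma^\circ$ has dimension at most $d$. Hence for general $t$ it contains no component of $\Gamma_t$, and, since $\Omega_t$ is reduced and irreducible, $[\Gamma_t]=\gamma_t$. On the other hand, $\gamma_0$ is a component of $\Gamma_0$, so that $[\Gamma_0]-\gamma_0$ is effective. By \eqref{eq:theta}, for general $t$,
\[
\nu(G(0))=\theta\cdot\gamma_0\le\theta\cdot[\Gamma_0]=\theta\cdot[\Gamma_t]=\Phi(Y)\cdot H.\qedhere
\]
\end{proof}

The order statistics enter through the next lemma.

\begin{lemma}\label{lem:proj}
Let $D_1,\dots,D_m$ be locally comparable divisors, let $r\in[m]$, and let $w_1,\dots,w_m$ be vectors in $\CC^r$, any $r$ of which are linearly independent. Then $P:=\sum_{i=1}^m\OO(D_i)w_i$ is locally free of rank $r$,
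\[
\det P=\OO(D_{m:m-r+1}+\dots+D_{m:m}),
\]
and $\OO(D_{m:m-r+1})v\subseteq P$ for every $v\in\CC^r$.
\end{lemma}

\begin{proof}
All the assertions are local, so we may relabel and assume that $D_1\le\dots\le D_m$. Then $D_{m:i}=D_i$. Let $P':=\bigoplus_{i>m-r}\OO(D_i)w_i$. Every $v\in\CC^r$ is a linear combination of $w_{m-r+1},\dots,w_m$ with constant coefficients, whence $\OO(D_{m-r+1})v\subseteq P'$. In particular $\OO(D_i)w_i\subseteq P'$ for $i\le m-r$. Thus $P=P'$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:div}]
(a) Choose a lower triangular complex $n\times n$ matrix $W$ with the following property: whenever $0\le j<m\le n$, all maximal minors of the submatrix with rows $j+1,\dots,m$ and columns $1,\dots,m$ are nonzero. A general lower triangular matrix will do. Indeed, if $i_1<\dots<i_{m-j}\le m$, then $i_a\le j+a$ for all $a$. So the positions $(j+a,i_a)$ lie on or below the diagonal, and the corresponding minor is a nonzero polynomial in the entries of $W$.

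Let $w_1,\dots,w_n$ be the columns of $W$, and let $p_j\colon\F^n\to\F^n$ replace the first $j$ coordinates by zeros. For $j=0,\dots,n$ put
\[
G^j:=\sum_{i=1}^j\OO(D_i^-)\e_i+\sum_{i=1}^n\OO(D_i)\,p_jw_i.
\]
Since all these divisors are free, $G^j$ is generated by finitely many vectors of $\F^n$. For $m\le j$ we have $G^j_m=\bigoplus_{i\le m}\OO(D_i^-)\e_i$. For $m>j$ we have
\[
G^j_m=\bigoplus_{i\le j}\OO(D_i^-)\e_i\ \oplus\ P_{j,m},
\]
where $P_{j,m}$ is the projection of $\sum_{i\le m}\OO(D_i)w_i$ to the coordinates $j+1,\dots,m$. The columns with $i>m$ do not contribute here, because $W$ is lower triangular. By Lemma~\ref{lem:proj} with $r=m-j$, the module $P_{j,m}$ is locally free of rank $m-j$.

So every $G^j$ is admissible. The type of $G^0$ is $(D_1,\dots,D_n)$, and that of $G^n$ is $(D_1^-,\dots,D_n^-)$. It is therefore enough to show that $\nu(G^j)\le\nu(G^{j-1})$ for each $j\in[n]$.

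Apply the last assertion of Lemma~\ref{lem:proj} to $P_{j-1,n}$, for which $m=n$ and $r=n-j+1$. This gives
\begin{equation}\label{eq:incl}
\OO(D_j^-)\e_j\subseteq\OO(D_{n:j})\e_j\subseteq G^{j-1}.
\end{equation}
Let $S$ and $S'$ be matrices whose columns generate $G^{j-1}$ and $\OO(D_j^-)\e_j$, respectively. Let $\delta_t$ be the diagonal matrix that multiplies the $j$th coordinate by $t$ and fixes the others. The columns of the block matrix $(\delta_tS\mid S')$ generate
\[
G(t)=\delta_tG^{j-1}+\OO(D_j^-)\e_j.
\]
For $t\ne0$ the map $\delta_t$ carries $\OO(D_j^-)\e_j$ onto itself. So \eqref{eq:incl} yields $G(t)=\delta_tG^{j-1}$, which is admissible and has the same type as $G^{j-1}$. For $t=0$ we get $G(0)=G^j$, since $\delta_0p_{j-1}=p_j$. By Lemma~\ref{lem:spec}, $\nu(G^j)\le\nu(G^{j-1})$.

(b) Now let $W$ be a complex $n\times n$ matrix all of whose minors are nonzero, again with columns $w_1,\dots,w_n$. Let $q_r\colon\F^n\to\F^n$ replace all coordinates after the $r$th by zeros. For $r=0,\dots,n$ put
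\[
F^r:=\sum_{i=1}^n\OO(D_i)\,q_rw_i+\sum_{m=r+1}^n\OO(D^+_{n+1-m})\e_m.
\]
Let $P_m$ be the projection of $\sum_{i=1}^n\OO(D_i)w_i$ to the first $m$ coordinates, with $P_0=0$. By Lemma~\ref{lem:proj}, $P_m$ is locally free of rank $m$, and
\begin{equation}\label{eq:det}
\det P_m=\OO(D_{n:n}+\dots+D_{n:n+1-m}).
\end{equation}
Hence $F^r$ is admissible, of type
\[
(D_{n:n},\dots,D_{n:n+1-r},\,D^+_{n-r},\dots,D^+_1).
\]

Let the columns of $S$ generate $\bigoplus_i\OO(D_i)\e_i$, and let $I$ be the identity matrix. For all but finitely many $t$, all minors of $I+tW$ are nonzero. For such $t$ the columns of $(I+tW)S$ generate an admissible module of the same type as $F^n$. By Lemma~\ref{lem:spec},
\begin{equation}\label{eq:first}
\Phi(D_1,\dots,D_n)\cdot H\le\nu(F^n).
\end{equation}

Next take $r\in[n]$, and put $\tilde F:=F^r+\OO(D^+_{n+1-r})\e_r$. We claim that $\tilde F$ is admissible and has the same type as $F^{r-1}$.

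For $m<r$ we have $\tilde F_m=P_m$. The kernel of the surjection $P_r\to P_{r-1}$ is an invertible subsheaf of $\F\e_r$, and by \eqref{eq:det} it equals $\OO(D_{n:n+1-r})\e_r$. It is thus contained in $\OO(D^+_{n+1-r})\e_r$, so the sequence
\[
0\longrightarrow\OO(D^+_{n+1-r})\e_r\longrightarrow\tilde F_r\longrightarrow P_{r-1}\longrightarrow0
\]
is exact. For $m>r$ we have $\tilde F_m=\tilde F_{m-1}\oplus\OO(D^+_{n+1-m})\e_m$. This proves the claim.

Apply Lemma~\ref{lem:spec} to $(S'\mid tS'')$, where the columns of $S'$ generate $F^r$ and those of $S''$ generate $\OO(D^+_{n+1-r})\e_r$. We obtain $\nu(F^r)\le\nu(\tilde F)=\nu(F^{r-1})$. Thus
\[
\nu(F^n)\le\nu(F^0)=\Phi(D_n^+,\dots,D_1^+)\cdot H,
\]
which together with \eqref{eq:first} proves (b).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and \ref{th:upper}]
Suppose first that all the given bodies are rational polytopes. In Theorem~\ref{th:main} the $K_{n:j}$ are then rational polytopes as well. After a dilation, all these polytopes have integer vertices.

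Consider the Minkowski sum of all of them, of all the $\conv(K_i\cup K_j)$, and of a cube. Its fan of outer normal cones has a refinement $\Sigma$ whose toric variety $X$ is smooth and projective \cite[Theorem~11.1.9]{cls}. For a ray $\rho$ of $\Sigma$, let $u_\rho$ be its primitive generator and $X_\rho$ the corresponding prime divisor. To each of our polytopes $P$ assign the divisor
\[
D_P:=\sum_\rho h_P(u_\rho)X_\rho.
\]
These divisors are free, and $D_{P_1}\cdots D_{P_d}=d!\,V(P_1,\dots,P_d)$; see \cite[Sections~3.4 and 5.4]{fulton-toric}. (In the convention used there, the polytope of $D_P$ is $-P$, which does not affect the mixed volumes.)

On each cone of $\Sigma$ the functions $h_i$, $h_j$ and $\max(h_i,h_j)$ are linear, so $h_i-h_j$ does not change sign there. Hence the divisors $D_i:=D_{K_i}$ form a chain on each affine toric chart, and so they are locally comparable. Also, $D_{n:j}=\sum_\rho h_{n:j}(u_\rho)X_\rho$. By \eqref{eq:wulff}, Theorem~\ref{th:div}(a) applies with $D_j^-:=D_{K_{n:j}}$ and gives \eqref{eq:main}. Likewise, Theorem~\ref{th:div}(b) with $D_j^+:=D_{M_j}$ gives the inequality of Theorem~\ref{th:upper}.

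For general bodies, let $\mathbb B$ be the unit ball and $\vp>0$. Choose rational polytopes $K_i',C_l',M_j'$ such that
\begin{gather*}
K_i\subseteq K_i'\subseteq K_i+\vp\mathbb B,\qquad C_l\subseteq C_l'\subseteq C_l+\vp\mathbb B,\\
M_j+\vp\mathbb B\subseteq M_j'\subseteq M_j+2\vp\mathbb B.
\end{gather*}
In Theorem~\ref{th:main} we have $K'_{n:j}\supseteq K_{n:j}$. Mixed volumes are monotone and $\Phi$ has nonnegative coefficients, so
\[
\La_{\Phi,C'}(K_1',\dots,K_n')\ge\La_{\Phi,C'}(K'_{n:1},\dots,K'_{n:n})\ge\La_{\Phi,C}(K_{n:1},\dots,K_{n:n}).
\]
In Theorem~\ref{th:upper} the primed bodies again satisfy the hypothesis. Both theorems now follow by letting $\vp\downarrow0$, since mixed volumes are continuous in the Hausdorff metric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equal}]
Let $g_j$ be the support function of $K_{n:j}$. Then $0\le g_1\le\dots\le g_n$ and $g_j\le h_{n:j}$.

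(ii)$\Rightarrow$(i). Apply Theorem~\ref{th:upper} with $M_j=K_{n:j}$. By the symmetry of $\Phi$, this gives the inequality opposite to \eqref{eq:main}.

(i)$\Rightarrow$(ii). Suppose that for some $j$ the open subset $\{g_j<h_{n:j}\}$ of the unit sphere is nonempty. The sphere is covered by the finitely many closed sets $\{h_{\pi(1)}\le\dots\le h_{\pi(n)}\}$, where $\pi\in S_n$. So, after relabeling the bodies, there is a nonempty open subset $\Omega$ of the sphere on which $h_1\le\dots\le h_n$ and $g_j<h_j$.

Take a smooth function $\psi\ge0$ on the sphere, not identically zero, with compact support in $\Omega$. Since $K_j$ is of class $C^2_+$, for small $\vp>0$ the function $h_j-\vp\psi$ is the support function of a convex body $K_j'\subseteq K_j$; see \cite[Section~2.5]{schneider}. For small $\vp$ we also have $h_j-\vp\psi\ge g_j$ on $\Omega$. Put $K_i':=K_i$ for $i\ne j$, and let $h_i'$ be the support function of $K_i'$.

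On $\Omega$ we have $h_m'\ge g_m$ for all $m$. As the $g_m$ are ordered, it follows that $h'_{n:m}\ge g_m$ on $\Omega$. Outside $\Omega$ nothing has changed. So all the $K_i'$ contain the origin, and $K'_{n:m}\supseteq K_{n:m}$ for all $m$. Theorem~\ref{th:main} now gives
\begin{equation}\label{eq:pert}
\La_{\Phi,C}(K_1',\dots,K_n')\ge\La_{\Phi,C}(K_{n:1},\dots,K_{n:n}).
\end{equation}

If $L_2,\dots,L_d$ are of class $C^2_+$, then their mixed area measure $S(L_2,\dots,L_d;\cdot)$ has a positive density \cite[Sections~2.5 and 5.3]{schneider}. Consequently,
\[
V(K_j,L_2,\dots,L_d)-V(K_j',L_2,\dots,L_d)=\frac{\vp}{d}\int\psi(u)\,S(L_2,\dots,L_d;du)>0.
\]
The polynomial $\Phi$ is symmetric, nonzero and of positive degree, so some monomial containing $x_j$ has a positive coefficient. In the corresponding mixed volume, replacing the first copy of $K_j$ by $K_j'$ causes a strict decrease. No other replacement of $K_j$ by $K_j'$ causes an increase. Thus $\La_{\Phi,C}(K_1,\dots,K_n)>\La_{\Phi,C}(K_1',\dots,K_n')$, and by \eqref{eq:pert} inequality \eqref{eq:main} is strict.

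For the two remaining implications we use the Euler characteristic \cite[Theorem~I.7.4]{barvinok} in the following form: if two finite families of compact convex sets have the same sum of indicators, then they have the same number of nonempty members.

(iii)$\Rightarrow$(ii). We have $\sum_i\one_{K_i}=\sum_j\one_{U_j}$, and the $U_j$ are compact and convex. Multiplying by the indicator of a closed half-space, we see that it meets as many of the $K_i$ as of the $U_j$. Since $U_1\subseteq\dots\subseteq U_n$, this means that $h_{U_j}=h_{n:j}$. By \eqref{eq:wulff}, $U_j=K_{n:j}$, and (ii) follows.

(ii)$\Rightarrow$(iii). Fix $x\in\R^d$. For a convex body $K$ and $\eta>0$, the set
\[
O(K):=\{u\in\mathbb B\colon\langle x,u\rangle-h_K(u)\ge\eta\}
\]
is compact and convex. For small enough $\eta$, it is nonempty if and only if $x\notin K$. By (ii), the numbers $g_j(u)$ are a rearrangement of the numbers $h_i(u)$ for each $u$, so that $\sum_i\one_{O(K_i)}=\sum_j\one_{O(K_{n:j})}$. Hence $x$ lies in as many of the $K_i$ as of the $K_{n:j}$. The latter sets are nested, and so $U_j=K_{n:j}$, which is convex.
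\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:index}]
By resolution of singularities, there is a smooth projective variety $X$, birational to $X_0$, on which each of the spaces $E_i$, $E_i+E_j$ and $E_{d:j}$ generates an invertible subsheaf of $\F$. Let $\OO(D_i)$ and $\OO(D_j^-)$ be the sheaves generated by $E_i$ and $E_{d:j}$. These divisors are free. By Bertini's theorem, $d$ general members of base-point-free linear systems meet transversally and avoid any given proper closed subset. Hence
\[
[E_1,\dots,E_d]=D_1\cdots D_d,\qquad[E_{d:1},\dots,E_{d:d}]=D_1^-\cdots D_d^-.
\]

The sheaf $\OO(D_i)+\OO(D_j)$ is invertible. By Nakayama's lemma, near each point it coincides with one of its two summands. So the $D_i$ are locally comparable. For $|J|=j$, the inclusion $E_{d:j}\subseteq\sum_{i\in J}E_i$ gives $D_j^-\le\bigvee_{i\in J}D_i$. Thus $D_j^-\le D_{d:j}$, and Theorem~\ref{th:div}(a) applies with $\Phi=x_1\cdots x_d$.
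\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mult}]
We may assume that $X_0$ is smooth and projective, and regard the ideals as ideal sheaves that are trivial away from the given point. Take a birational morphism $\pi\colon X\to X_0$, with $X$ smooth and projective, such that $I\OO_X=\OO(-Z_I)$ is invertible for each $I$ among the $I_i$, $I_i+I_j$ and $I_{d:j}$. Take an ample divisor $A$ on $X_0$ such that $I\otimes\OO(A)$ is globally generated for each of these $I$.

The divisors $D_I:=\pi^*A-Z_I$ are then free. As in the preceding proof, the $D_i:=D_{I_i}$ are locally comparable, and $D_j^-:=D_{I_{d:j}}$ satisfies $D_j^-\le D_{d:j}$. By \cite[Section~1.6.B]{lazarsfeld},
\[
e(I_1,\dots,I_d)=-(-Z_{I_1})\cdots(-Z_{I_d}).
\]
Moreover, $\pi^*A\cdot Z_I=0$, because $\pi$ maps $Z_I$ to a point. Therefore
\[
D_1\cdots D_d=A^d-e(I_1,\dots,I_d),\qquad D_1^-\cdots D_d^-=A^d-e(I_{d:1},\dots,I_{d:d}).
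\]
The corollary follows from Theorem~\ref{th:div}(a) with $\Phi=x_1\cdots x_d$.
\end{proof}

\end{document}
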